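# On the Constraint Qualification Needed by a Filter–SQP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem of Fletcher, Leyffer and Toint for the filter–SQP algorithm involves the Mangasarian–Fromovitz constraint qualification (MFCQ). We ask how far MFCQ can be weakened if the algorithm and the other assumptions are left unchanged. A weaker condition on the linearized constraints is shown to suffice. For analytic constraints, and for twice continuously differentiable equations, it is the weakest sufficient condition that is preserved by smooth changes of variables and by adjoining free or fixed variables. For equations it reduces to linear independence of the gradients, once equations that are constant linear combinations of the others have been deleted.

Constant rank conditions are therefore not enough. They become enough if restoration from infeasibility $h$ raises the objective by only $o(\sqrt h)$, and this order is best possible. Cone continuity and pseudonormality are not enough even if restoration is never used.

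**Keywords** nonlinear programming, filter, SQP, constraint qualification, feasibility restoration.

**AMS subject classifications:** 65K05, 90C30, 90C46, 90C55

## 1 Introduction

In Fletcher, Leyffer and Toint [8] a convergence theorem is proved for a sequential quadratic programming (SQP) method that uses the filter of Fletcher and Leyffer [7]. Suppose that the sampled points and Hessian matrices are bounded, that the subproblems are solved globally, and that the iteration does not terminate. Then some feasible accumulation point either is a Kuhn–Tucker (KT) point or violates MFCQ. Those authors remark that MFCQ is hard to dispense with, and it is retained in the recent funnel method of Kiessling, Leyffer and Vanaret [12].

For other methods much less is known to be needed. Qi and Wei [14] analyse SQP methods under constant positive linear dependence (CPLD), which is implied both by MFCQ and by the constant rank condition (CRCQ) of Janin [10]. Successively weaker conditions are constant rank of the subspace component (CRSC), the constant positive generator condition (CPG), both due to Andreani, Haeser, Schuverdt and Silva [1], and cone continuity [2]. Andreani, Martínez, Ramos and Silva [2], [3] identify the weakest qualifications under which various sequential optimality conditions imply the KT conditions. Shen, Xue and Pu [15] analyse a filter method without a constraint qualification, but they change the subproblem and remove the restoration phase. We know of no published result that settles what the algorithm of [8] itself requires.

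This paper asks the question of [2] and [3] for that algorithm. We introduce a *stable linearization condition* (SLC), weaker than MFCQ, under which the theorem of [8] remains true. Conversely, suppose that SLC fails, and that the constraints are analytic or consist only of equations. After a smooth change of variables and the addition of at most two variables and one regular equation, there is then an objective for which the algorithm can converge to a point that is not a KT point. For equations, SLC is just MFCQ with linearly redundant equations deleted. For general $C^2$ constraints we obtain an exact characterization for convergent sequences of iterates.

Part of this behaviour comes from the freedom that [8] leaves to the restoration phase. If that phase raises the objective by only $o(\sqrt h)$, we prove that CRSC suffices. Two polynomial examples in two variables show that this order cannot be relaxed, and that CRSC cannot be replaced by CPG, by cone continuity, or by the pseudonormality of Bertsekas and Ozdaglar [4].

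The sufficiency proof follows the plan of [8], in which an interval of acceptable trust region radii is located. It also uses the comparison, due to Gonzaga, Karas and Vanti [9], between a decrease of order $\sqrt h$ and a smaller loss in restoration. The two parts of SLC are related respectively to the bound on the normal step assumed in [6] and to the cone conditions of [2], [3]. The main new material is the converse in Section 4, the description of SLC for equations, and the examples.

## 2 The Algorithm and a Constraint Qualification

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le 0,\ i\in\mathcal I,$$

where all functions are twice continuously differentiable on $\mathbb R^n$. Write $g=\nabla f$, $a_i=\nabla c_i$ and $h(x)=\|c_{\mathcal E}(x)\|_1+\|c_{\mathcal I}^+(x)\|_1$. The linearized feasible set and its distance from the origin are

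$$L(x)=\{d\mid c_i+a_i^Td=0,\ i\in\mathcal E;\ \ c_i+a_i^Td\le0,\ i\in\mathcal I\},\qquad \nu(x)=\min_{d\in L(x)}\|d\|_\infty ,$$

with $\nu(x)=\infty$ if $L(x)$ is empty. The subproblem $QP(x,\rho)$ minimizes $q(d)=g^Td+\frac12d^TBd$ over $d\in L(x)$ with $\|d\|_\infty\le\rho$. It is *compatible* when $\rho\ge\nu(x)$. For a global solution $d$ we write

$$\Delta q=-q(d),\qquad f^+=f(x+d),\qquad h^+=h(x+d),\qquad \Delta f=f(x)-f^+ .$$

Parameters $0<\gamma<\beta<1$, $0<\sigma<1$, $\rho^\circ>0$ and $u>0$ are fixed throughout. A pair $(h,f)$ is *acceptable* to $(h',f')$ if

$$h\le\beta h'\qquad\text{or}\qquad f+\gamma h\le f'. \tag{2.1}$$

The filter is a list of pairs, initially containing only $(u,-\infty)$. A point is acceptable to it if its pair is acceptable to every entry. Deleting dominated entries does not alter this test, so we regard entries as permanent.

Iteration $k$ starts from a point $x^{(k)}$ acceptable to the filter, a symmetric matrix $B^{(k)}$ and any radius $\rho\ge\rho^\circ$.

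1. Stop if $x^{(k)}$ is a KT point.
2. If $QP(x^{(k)},\rho)$ is incompatible, enter $(h^{(k)},f^{(k)})$ in the filter and call the *restoration phase*. This returns any point $x^{(k+1)}$ acceptable to the filter, with a radius $\rho\ge\rho^\circ$ for which $QP(x^{(k+1)},\rho)$ is compatible. The next iteration starts from these.
3. Otherwise compute $d$. Halve $\rho$ and return to step 2 if $x^{(k)}+d$ is unacceptable to the filter or to $(h^{(k)},f^{(k)})$, or if $\Delta q>0$ and $\Delta f<\sigma\Delta q$.
4. Set $x^{(k+1)}=x^{(k)}+d$ and $\rho^{(k)}=\rho$. If $\Delta q\le0$, enter $(h^{(k)},f^{(k)})$ in the filter.

An iteration that makes an entry is *h–type*, and any other is *f–type*. Linear constraints receive no special treatment. By a *run* we mean an infinite sequence of iterations that satisfies the following assumptions from [8].

**Standard Assumptions**

1. The iterates and trial points lie in a compact set $X$.
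2. The matrices $B^{(k)}$ are bounded.

We call a property of the constraints at a feasible point *adequate* if, for every problem, every run has a feasible accumulation point that is a KT point or lacks the property. Theorem 1 of [8] says that MFCQ is adequate.

Let $x^\circ$ be feasible, let $\mathcal A$ index the inequalities active there, and let

$$T^\circ=\{s\mid s^Ta_i^\circ=0,\ i\in\mathcal E;\ \ s^Ta_i^\circ\le0,\ i\in\mathcal A\}.$$

By Farkas' lemma, $x^\circ$ fails to be a KT point exactly when $s^Tg^\circ<0$ for some $s\in T^\circ$. We consider two conditions on a sequence $x_j\to x^\circ$.

**(S1)** There are numbers $\eta_j\to0$ such that $\nu(x_j)\le\eta_j\sqrt{h(x_j)}$ for all large $j$.

**(S2)** If $v^Ts<0$ for some $s\in T^\circ$, then there is a bounded sequence $d_j\in L(x_j)$, defined for all large $j$, with $\limsup v^Td_j<0$.

We say that *SLC* holds at $x^\circ$ if every sequence $x_j\to x^\circ$ satisfies (S1) and (S2). We say that *weak SLC* holds if this is so whenever $\nu(x_j)$ is bounded.

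SLC is a constraint qualification in the usual sense. If $\nu\le\eta\sqrt h$ near $x^\circ$ with $\eta$ small, then a shortest step in $L(x)$ divides $h$ by at least four. Repeating such steps leads to a feasible point within $2\eta\sqrt{h(x)}$ of $x$. Since $h(x^\circ+\alpha s)=O(\alpha^2)$ for $s\in T^\circ$, every such $s$ is tangent to the feasible set.

We next relate these conditions to known ones. Let $J$ consist of $\mathcal E$ and those $i\in\mathcal A$ for which $s^Ta_i^\circ=0$ for all $s\in T^\circ$. The condition CRSC of [1] is that $\{a_i(x)\}_{i\in J}$ has constant rank near $x^\circ$.

**Lemma 1** *If CRSC holds at $x^\circ$, then every sequence $x_j\to x^\circ$ with $L(x_j)\ne\emptyset$ satisfies (S1) and (S2). Hence weak SLC holds, and SLC holds if $L(x)\neq\emptyset$ for all $x$ near $x^\circ$.*

**Proof** By adding one vector for each $i\in\mathcal A\setminus J$, we obtain $s^\circ\in T^\circ$ with $s^{\circ T}a_i^\circ<0$ for all such $i$. Let $b(x)$ be a subvector of $c_J(x)$ whose gradients, the columns of $Z(x)$, form a basis of the span of $\{a_i\}_{i\in J}$ at $x^\circ$. By the constant rank theorem, $c_J=\Psi(b)$ near $x^\circ$, where $\Psi$ is $C^1$ and $\Psi(0)=0$. Let $h_J(\cdot)$ be the infeasibility measure applied to a vector indexed by $J$.

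Suppose that $h_J(\Psi'(0)w)=0$, and choose $s$ with $Z^{\circ T}s=w$. Then $s+\alpha s^\circ\in T^\circ$ for large $\alpha$. Hence $s^Ta_i^\circ=0$ for all $i\in J$, and so $w=0$. By homogeneity and continuity there is therefore a $\lambda>0$ such that, near $x^\circ$,

$$h(x)\ge h_J(\Psi(b))\ge\lambda\|b\|\qquad\text{and}\qquad h_J(\Psi'(b)w)\ge\lambda\|w\|\quad\text{for all }w .$$

If $d\in L(x)$, then $w=Z^Td$ satisfies $h_J(\Psi(b)+\Psi'(b)w)=0$, so $\lambda\|w\|\le\|\Psi(b)\|_1=O(h)$. Thus $p=Z(Z^TZ)^{-1}w$ is $O(h)$ and satisfies the linearized constraints indexed by $J$.

Now take any $s\in T^\circ$ with $s^Ta_i^\circ<0$ for all $i\in\mathcal A\setminus J$. Its projection $s(x)$ onto the null space of $Z(x)^T$ tends to $s$ as $x\to x^\circ$. Hence there are $C,\alpha_0>0$ such that, near $x^\circ$,

$$p+\alpha s(x)\in L(x)\qquad\text{for } Ch(x)\le\alpha\le\alpha_0 .$$

The choice $s=s^\circ$, $\alpha=Ch$ gives $\nu=O(h)$, and so (S1). If $v^Ts'<0$ with $s'\in T^\circ$, the choice $s=s'+\delta s^\circ$ with $\delta>0$ small and $\alpha=\alpha_0$ gives (S2). *q.e.d.*

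Both MFCQ and linearity of the constraints imply CRSC and the nonemptiness of $L(x)$ near $x^\circ$, so both imply SLC. The system $-x\le0$, $-x^3\le0$ satisfies SLC at $0$, because $\nu\le h$ and $1\in L(x)$ nearby, although it violates CRSC. For equations there are no examples of this kind.

**Lemma 2** *If $\mathcal I$ is empty, the following are equivalent.*

(a) *SLC holds at $x^\circ$.*

(b) *$\nu(x)\to0$ as $x\to x^\circ$, and every sequence $x_j\to x^\circ$ satisfies (S2).*

(c) *Some of the functions $c_i$ have linearly independent gradients at $x^\circ$, and near $x^\circ$ the rest are linear combinations of these with constant coefficients.*

**Proof** Clearly (a) implies (b), and (c) implies (a) by Lemma 1. Assume (b).

Suppose that the Jacobian has larger rank at points $x_j\to x^\circ$ than at $x^\circ$. On a subsequence its null spaces converge to a proper subspace $N$ of $T^\circ$. Take a nonzero $v\in T^\circ$ orthogonal to $N$. Since $\nu(x_j)\to0$, any bounded sequence $d_j\in L(x_j)$ has all its limit points in $N$. Hence $v^Td_j\to0$, which contradicts (S2) with $s=-v$.

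The rank is therefore constant, and $c=\Psi(b)$ as in Lemma 1. For $x$ near $x^\circ$ there exists $d\in L(x)$, and it satisfies $Z^Td=-b$. The linearized equations then give $\Psi(b)=\Psi'(b)b$. Because $b(x)$ covers a neighbourhood of zero, this identity holds for all small $b$. It says that $\Psi(\alpha b)/\alpha$ is constant for $\alpha\in(0,1]$. Letting $\alpha\to0$ gives $\Psi(b)=\Psi'(0)b$, which is (c). *q.e.d.*

To speak of a weakest qualification we must say which ones are being compared. An *extension* of the constraints at $x^\circ$ is a system in variables $z$ of the form

$$c_i(\Phi(z))=0,\ i\in\mathcal E,\qquad c_i(\Phi(z))\le0,\ i\in\mathcal I,\qquad e(z)=0, \tag{2.2}$$

together with a point $z^\circ$ at which $\Phi(z^\circ)=x^\circ$ and $e(z^\circ)=0$. The map $(\Phi,e)$ must be $C^\infty$, and its Jacobian $D(z)$ must have full row rank at $z^\circ$. The scalar equation $e=0$ may be absent.

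In suitable local coordinates, (2.2) is the original system with some free variables and at most one fixed variable adjoined. A property is *invariant* if it passes from $x^\circ$ to $z^\circ$ in every extension. MFCQ and the other qualifications named in Section 1 are invariant, as their definitions show in these coordinates.

We mark quantities belonging to an extension with a tilde. Since $D(z)$ has a bounded pseudo-inverse near $z^\circ$, there is a constant $C$ such that

$$\tilde h(z)=h(\Phi(z))+|e(z)|,\qquad \tilde\nu(z)\le C\big(\nu(\Phi(z))+|e(z)|\big). \tag{2.3}$$

**Lemma 3** *Let $z_j\to z^\circ$ and $x_j=\Phi(z_j)$. If $\nu(x_j)\to0$ and $\{x_j\}$ satisfies (S2), then $\{z_j\}$ satisfies (S2). Moreover SLC is invariant.*

**Proof** Let $\tilde v^Ts<0$ for some $s\in\tilde T^\circ$. Suppose first that some null vector of $D(z^\circ)$ has a negative inner product with $\tilde v$. We project it onto the null space of $D(z_j)$ and add a shortest element of $\tilde L(z_j)$. The latter tends to zero by (2.3), so (S2) follows.

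Otherwise $\tilde v=D(z^\circ)^T(v,\lambda)$, where $v$ has a negative inner product with $\Phi'(z^\circ)s\in T^\circ$. Take $d_j\in L(x_j)$ from (S2), and let $\tilde d_j$ be the least norm solution of $D(z_j)\tilde d_j=(d_j,-e(z_j))$. These vectors are bounded, lie in $\tilde L(z_j)$, and satisfy $\tilde v^T\tilde d_j=v^Td_j+o(1)$. This proves (S2). Finally, (S1) passes to the extension by (2.3). *q.e.d.*

## 3 A Global Convergence Proof

We use the following facts from [8], none of which needs a constraint qualification.

- Every entry in the filter has $h>0$, and the inner loop is finite at any point that is not a KT point (Section 2 and Lemma 6 there).
- In a run with finitely many h–type iterations, $h^{(k)}\to0$. In any other run, $h^{(k)}\to0$ on the h–type iterations (Lemma 1 there and its corollary).

By Taylor's theorem and the standard assumptions, each run has a constant $M$ such that $\|g^{(k)}\|_1\le M$, $\frac12|d^TB^{(k)}d|\le M\|d\|_\infty^2$ for all $d$, and every trial step satisfies

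$$|\Delta f-\Delta q|\le M\rho^2,\qquad h^+\le M\rho^2 . \tag{3.1}$$

The next lemma is a known property of the test (2.1), see [5] and [11]. We include its short proof.

**Lemma 4** *In any run, $h^{(k)}\to0$.*

**Proof** We may assume that there are infinitely many h–type iterations. Given $\delta>0$, let $\mathcal H$ be a tail of these on which $h^{(j)}<\delta$. Let $\bar f=\inf_{j\in\mathcal H}f^{(j)}$, and choose $j\in\mathcal H$ with $f^{(j)}<\bar f+\gamma\delta$. If $k>j$ and $h^{(k)}\ge\delta$, then (2.1) forces $f^{(k)}\le f^{(j)}-\gamma\delta<\bar f$. Since f–type iterations decrease $f$, the first h–type iteration $k'\ge k$ has $f^{(k')}<\bar f$. This is impossible. *q.e.d.*

The following is the counterpart of Lemma 5 of [8], with $\nu$ in place of $h$.

**Lemma 5** *Let $\mathcal K$ be an infinite set of iterations of a run on which $\nu^{(k)}\to0$. Suppose that every convergent subsequence of $\{x^{(k)}\}_{k\in\mathcal K}$ satisfies (S2) and has a limit that is not a KT point. Then there are $a,\mu,\kappa>0$ such that the following hold for all large $k\in\mathcal K$.*

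(a) *If $\rho\ge\mu\nu^{(k)}$, then $QP(x^{(k)},\rho)$ is compatible and $\Delta q\ge a\min(\rho,\kappa)$.*

(b) *A trial step with $\mu\nu^{(k)}\le\rho\le\kappa$ satisfies $\Delta f\ge\sigma\Delta q$ and $f^++\gamma h^+\le f^{(k)}-\frac12\sigma a\rho$.*

(c) *Let $r>0$ satisfy $2\mu\nu^{(k)}\le r\le\min(\kappa,\rho^\circ)$. If every trial point with $\mu\nu^{(k)}\le\rho\le r$ is acceptable to the filter, then iteration $k$ is f–type and $\rho^{(k)}\ge r/2$.*

**Proof** Let $p_k$ be a shortest element of $L(x^{(k)})$. Let $\bar d_k$ minimize $g^{(k)T}d$ over $d\in L(x^{(k)})$ with $\|d\|_\infty\le1$. We claim that $g^{(k)T}\bar d_k\le-\varepsilon$ for some $\varepsilon>0$ and all large $k\in\mathcal K$.

If not, $\liminf g^{(k)T}\bar d_k\ge0$ on some subsequence along which $x^{(k)}$ converges. Apply (S2) with $v$ the gradient of $f$ at the limit, obtaining vectors $d_k$ bounded by some $R\ge1$. The vectors $p_k+(d_k-p_k)/(2R)$ lie in $L(x^{(k)})$ and eventually have norm at most one. Their inner products with $g^{(k)}$ have a negative upper limit. This contradiction proves the claim.

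Note that $\varepsilon\le M$, and set

$$a=\varepsilon/4,\qquad \mu=8M/\varepsilon,\qquad \kappa=\sigma(1-\sigma)\varepsilon/(8M).$$

For $\mu\nu^{(k)}\le\rho\le\kappa$, the vector $(1-\frac12\rho)p_k+\frac12\rho\bar d_k$ is feasible in $QP(x^{(k)},\rho)$. Therefore

$$\Delta q\ge\tfrac12\varepsilon\rho-M\nu^{(k)}-M\rho^2\ge a\rho .$$

Part (a) follows, because $\Delta q$ is nondecreasing in $\rho$ and eventually $\mu\nu^{(k)}\le\kappa$. Part (b) follows from (3.1), because $M\kappa\le(1-\sigma)a$ and $M\kappa\le\frac12\sigma a$.

For (c), halving either stops at a radius above $r$ or reaches one in $(r/2,r]$. In the second case the step is accepted, by (b) and the hypothesis. By (a), all these subproblems are compatible and have $\Delta q>0$. *q.e.d.*

The second part of our first theorem uses the condition

$$f^{(k+1)}-f^{(k)}\le o\big(\sqrt{h^{(k)}}\big)\quad\text{on the iterations that call the restoration phase.} \tag{3.2}$$

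It holds if there are only finitely many calls, or if restoration steps have length $O(h^{(k)})$.

**Theorem 1** *All accumulation points of a run are feasible, and*

(i) *one of them is a KT point or violates SLC;*

(ii) *if (3.2) holds, one of them is a KT point or violates weak SLC.*

**Proof** Feasibility follows from Lemma 4. Suppose that no accumulation point is a KT point and that all satisfy the qualification in question.

In case (i) let $\mathcal K$ contain all iterations. In case (ii) let it contain those for which $\nu^{(k)}$ is at most the $l_\infty$ diameter of $X$. Trial points lie in $X$, so an iteration whose first subproblem is compatible belongs to $\mathcal K$. Hence any $j\notin\mathcal K$ calls the restoration phase, and then $j+1\in\mathcal K$. By compactness and (S1), $\nu^{(k)}=o(\sqrt{h^{(k)}})$ on $\mathcal K$, and Lemma 5 applies.

We first show that every large $k\in\mathcal K$ is f–type, with $\rho^{(k)}\ge\mu\nu^{(k)}$. If $h^{(k)}=0$, this follows from Lemma 5(a). Otherwise take $r=\sqrt{h^{(k)}/M}$, which eventually satisfies the bounds in Lemma 5(c). A trial point with $\mu\nu^{(k)}\le\rho\le r$ has $h^+\le h^{(k)}$ and $f^++\gamma h^+\le f^{(k)}$. It is acceptable to the filter because $x^{(k)}$ is, and the assertion follows.

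Next we bound the effect of restoration. Put $\theta=\frac12\sigma a\sqrt{\beta/M}$. By Lemma 5(a), (3.1) and Lemma 4, every large $k\in\mathcal K$ satisfies

$$\Delta f^{(k)}\ge\sigma a\min(\rho^{(k)},\kappa)\ge2\theta\sqrt{h^{(k+1)}} .$$

By (3.2), every large $j\notin\mathcal K$ satisfies $f^{(j+1)}\le f^{(j)}+\theta\sqrt{h^{(j)}}$. Choose $k_0\in\mathcal K$ from which all these statements hold. If $k\ge k_0$ and $k'$ are consecutive members of $\mathcal K$, then

$$f^{(k')}\le f^{(k)}-\tfrac12\Delta f^{(k)} . \tag{3.3}$$

Thus $f$ decreases along $\mathcal K$, and any entry made on an iteration $j\ge k_0$ satisfies

$$f^{(k)}\le f^{(j)}+\theta\sqrt{h^{(j)}}\qquad\text{for all } k\in\mathcal K,\ k>j. \tag{3.4}$$

Finally, let $\tau>0$ be the least value of $h$ in the filter at iteration $k_0$, and put $r=\min(\kappa,\rho^\circ,\sqrt{\beta\tau/M})$. For large $k\in\mathcal K$, consider a trial point with $\mu\nu^{(k)}\le\rho\le r$. It is acceptable to the entries made before $k_0$, because $h^+\le\beta\tau$. It is acceptable to a later entry $j$ if $M\rho^2\le\beta h^{(j)}$. If instead $M\rho^2>\beta h^{(j)}$, then $\theta\sqrt{h^{(j)}}<\frac12\sigma a\rho$, and Lemma 5(b) and (3.4) give $f^++\gamma h^+\le f^{(j)}$. Lemma 5(c) now shows that $\Delta f^{(k)}\ge\frac12\sigma ar$ for all large $k\in\mathcal K$. By (3.3), $f$ is unbounded below on $X$, a contradiction. *q.e.d.*

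**Corollary** *A run that satisfies (3.2) has a feasible accumulation point that is a KT point or violates CRSC.*

This follows from Lemma 1. Two examples show the limits of the corollary.

**Example 1** For a constant $K>0$, consider

$$\text{minimize } x_1^2-x_1\quad\text{subject to}\quad c_1=K(x_1^2-x_2)=0,\qquad c_1+c_1^2=0 .$$

Near the feasible set the two gradients are nonzero and parallel, so CRCQ holds. The linearized equations imply $c_1^2=0$, so $L(x)$ is empty at every infeasible point.

Start at the origin, which is feasible and not a KT point, and always use $B=0$ and the initial radius $\rho^\circ$. The inner loop accepts a point $(\rho,0)$ with $\rho=2^{-j}\rho^\circ$ for some $j$. This point is entered in the filter, and we let restoration return the origin. An entered point is never acceptable again, so the indices $j$ are distinct and the iterates converge to the origin.

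Each restoration raises $f$ by at most $\rho\le\sqrt{h/K}$. Thus CRCQ is not adequate, and the right hand side of (3.2) cannot be replaced by $\eta\sqrt{h^{(k)}}$ for any fixed $\eta>0$.

**Example 2** Let $c_1=x_2+x_2^3$ and consider

$$\text{minimize } x_1^2-x_2\quad\text{subject to}\quad c_1=0,\qquad -1\le x_1\le1,\qquad c_2=c_1^2\,(x_1^2-5)\le0 .$$

The feasible set is a line segment, the constraint $c_2\le0$ is redundant, and the only KT point is the origin.

Near either endpoint $(\pm1,0)$, the vectors $\nabla c_1$ and $-\nabla c_1$ and the gradient of the active bound generate a fixed half-plane. It contains $\nabla c_2$, whose first component is $2x_1c_1^2$. Hence CPG and cone continuity hold at both endpoints. A vanishing combination of active gradients there can involve only $c_2$, which is nonpositive nearby, so pseudonormality holds too.

Start at $(1,y)$, where $y>0$, $2y^2\le\beta$ and $y+y^3\le\beta u$. Use $B=2I$ and the initial radius $\max(2,\rho^\circ)$. When $x_2\ne0$, the linearization of $c_1=0$ reduces that of $c_2\le0$ to

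$$5-x_1^2+2x_1d_1\le0 .$$

At $x_1=\pm1$, this and the bounds force $d_1=-2x_1$. Also $x_2+d_2=2x_2^3/(1+3x_2^2)\in(0,\beta x_2]$. Hence $h^+\le\beta h$ and $\Delta q=d_2-d_2^2<0$, so every first trial step is accepted. Restoration is never called, and the accumulation points are $(\pm1,0)$, the two maximizers of $f$ on the feasible set.

## 4 A Proof of Necessity

We now show that a defect in the linearized constraints can be turned into a failure of the algorithm. We say that *failure occurs at $x^\circ$* if, for some extension and some objective, there is a run converging to $z^\circ$ and $z^\circ$ is not a KT point. Each of the three constructions below uses $B^{(k)}=I$ and a linear or convex quadratic objective.

Two of them need a simple interpolation. Let $t_j=2^{-j}t_0$ with $t_0>0$, and let $y_j\in\mathbb R^n$, $j\ge0$, satisfy $\|y_j\|=O(2^{-j^2})$. Take a $C^\infty$ function $\psi$ supported in $(\frac34,\frac43)$ and equal to one near $1$, and put

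$$\varphi(t)=\sum_{j\ge0}\psi(t/t_j)\,y_j . \tag{4.1}$$

The terms have disjoint supports, and every differentiated series converges uniformly. So $\varphi$ is $C^\infty$, it equals $y_j$ near $t_j$, and $\varphi(0)=\varphi'(0)=0$.

**Lemma 6** *If $\nu(x)$ does not tend to zero as $x\to x^\circ$, then failure occurs at $x^\circ$.*

**Proof** Choose $\nu_0>0$ and points $x_j$ with $\nu(x_j)>\nu_0$ and $\|x_j-x^\circ\|\le2^{-j^2}$. Define $\varphi$ by (4.1) with $t_0=\rho^\circ$ and $y_j=x_j-x^\circ$. For $z=(\xi,t)\in\mathbb R^n\times\mathbb R$ let

$$\Phi(z)=x^\circ+(\nu_0/\rho^\circ)\,\xi+\varphi(t),\qquad f(z)=-\rho^\circ t,\qquad z^\circ=0 .$$

The direction $(0,1)$ shows that $z^\circ$ is not a KT point.

Start at $z^\circ$ and always use the initial radius $\rho^\circ$. For $\rho\le\rho^\circ$ the solution of $QP(z^\circ,\rho)$ is $(0,\rho)$, so the inner loop accepts some point $(0,t_j)$. There the linearized constraints require $(\nu_0/\rho^\circ)d_\xi\in L(x_j)$, which is impossible when $\|d\|_\infty\le\rho^\circ$. The point is entered in the filter, and we let restoration return the feasible point $z^\circ$. As in Example 1, no index $j$ can recur, so the iterates converge to $z^\circ$. *q.e.d.*

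**Lemma 7** *If a sequence $x_j\to x^\circ$ with $\nu(x_j)\to0$ violates (S2), then failure occurs at $x^\circ$, in a run that rejects no step and never calls the restoration phase.*

**Proof** Let (S2) fail for $v$, where $v^Ts<0$ and $s\in T^\circ$. Let $d_j$ minimize $v^Td+\frac12\|d\|_2^2$ over $L(x_j)$. Comparison with a shortest element of $L(x_j)$ gives

$$v^Td_j+\tfrac12\|d_j\|_2^2\le o(1).$$

The $d_j$ are therefore bounded, so $\limsup v^Td_j\ge0$ by the choice of $v$. It follows that $d_j\to0$ on a subsequence. Given $\delta>0$, we may thin and renumber the sequence so that $\|d_j\|_2$, $\|x_j-x^\circ\|_2$ and $h(x_j)$ are all at most $\delta2^{-j^2}$.

Put $\xi_j=-\sum_{i\ge j}d_i$, and define $\varphi$ by (4.1) with $t_0=\rho^\circ$ and $y_j=x_j-x^\circ-\xi_j$. Let

$$\Phi(\xi,t)=x^\circ+\xi+\varphi(t),\qquad f(\xi,t)=v^T\xi+\tfrac14t^2,\qquad z^\circ=0 .$$

The direction $(s,0)$ shows that $z^\circ$ is not a KT point.

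At $z_j=(\xi_j,t_j)$ we have $\Phi(z_j)=x_j$, and the linearized feasible set is $L(x_j)\times\mathbb R$. If $\delta\le\rho^\circ$, the subproblem with any radius $\rho\ge\rho^\circ$ has the solution $(d_j,-\frac12t_j)$, which leads to $z_{j+1}$. For this step

$$\Delta q=\tfrac18t_j^2-v^Td_j-\tfrac12\|d_j\|_2^2,\qquad \Delta f=\tfrac3{16}t_j^2-v^Td_j,\qquad h^+=h(x_{j+1}).$$

Since $2^{-j^2}\le2\cdot4^{-j}$, both $\|d_j\|_2$ and $h^+$ are $O(\delta t_j^2)$, uniformly in $j$. For small $\delta$ we therefore have $\Delta f\ge\Delta q>0$, $\Delta f\ge\gamma h^+$ and $h(x_j)\le\beta u$ for all $j$. Starting from $z_0$, every step is accepted as an f–type step, and $z_j\to z^\circ$. *q.e.d.*

In the last construction it is the filter that blocks progress. We call $x^\circ$ *obstructed* if there are $\eta>0$ and points $x(\tau)$, defined for all small $\tau>0$, such that

$$x(\tau)\to x^\circ\ \text{ as }\tau\to0,\qquad h(x(\tau))\le\tau,\qquad \nu(x(\tau))\ge\eta\sqrt\tau . \tag{4.2}$$

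If $\nu(x_j)\ge\nu_0>0$ on a sequence $x_j\to x^\circ$, then (4.2) can be met by choosing among the $x_j$. Hence $\nu(x)\to0$ at a point that is not obstructed.

**Lemma 8** *If $x^\circ$ is obstructed, then failure occurs at $x^\circ$.*

**Proof** By Lemma 6 we may assume that $\nu(x)\to0$ as $x\to x^\circ$. Put $\tau_k=\beta^k\tau_0$ and $x_k=x(\tau_k)$, where $\tau_0\le\beta u$ is so small that the $\nu(x_k)$ are bounded. For $z=(x,t,w)\in\mathbb R^{n+2}$ let

$$\Phi(z)=x,\qquad e(z)=w-K\big(\|x-x^\circ\|_2^2+t^2\big),\qquad f(z)=-t,$$

where $K=\max\{4/\eta^2,\ 9,\ 1/(\gamma^2\tau_0)\}$. The direction $(0,1,0)$ shows that $z^\circ=(x^\circ,0,0)$ is not a KT point.

Let $z_k=(x_k,\sqrt{\tau_k},w_k)$, with $w_k$ chosen so that $e(z_k)=\tau_k-h(x_k)$. Then $z_k\to z^\circ$, and the pair belonging to $z_k$ is $(\tau_k,-\sqrt{\tau_k})$. The numbers $\tilde\nu(z_k)$ are bounded, so one fixed initial radius makes the first subproblem at every $z_k$ compatible.

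Suppose that the algorithm is at $z_k$, with the pairs of $z_0,\dots,z_{k-1}$ in the filter. Any step $d$ that satisfies the linearized constraints has $e(z_k+d)=-K(\|d_x\|_2^2+d_t^2)$ and $\|d_x\|_2\ge\eta\sqrt{\tau_k}$. Hence $h^+\ge K(\eta^2\tau_k+d_t^2)$, which gives

$$\sqrt{\tau_k}\le\tfrac12\sqrt{h^+},\qquad |d_t|\le\sqrt{h^+/K}\le\tfrac13\sqrt{h^+}. \tag{4.3}$$

If $h^+\le\tau_0$, choose $j$ with $\beta\tau_j<h^+\le\tau_j$. By (4.3) we have $j<k$ and

$$f^+=-\sqrt{\tau_k}-d_t>-\sqrt{h^+}\ge-\sqrt{\tau_j}.$$

So the trial point is unacceptable to the pair of $z_j$.

If $h^+>\tau_0$, then $\gamma h^+>\gamma\sqrt{\tau_0h^+}\ge\sqrt{h^+/K}\ge|d_t|$. Hence $f^++\gamma h^+>-\sqrt{\tau_0}$, and the trial point is unacceptable to the pair of $z_0$. That pair is in the filter, or is the current pair when $k=0$.

Every trial step is thus rejected, until the subproblem becomes incompatible. The pair of $z_k$ is then entered. We let restoration return $z_{k+1}$, which is acceptable because $\tau_{k+1}=\beta\tau_k$. By induction the $z_k$ form a run. *q.e.d.*

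These constructions account for all failures of convergent runs.

**Theorem 2** *Let $x^\circ$ be a feasible point of twice continuously differentiable constraints. Failure occurs at $x^\circ$ if and only if $x^\circ$ is obstructed or some sequence $x_j\to x^\circ$ violates (S2).*

**Proof** If $x^\circ$ is obstructed, Lemma 8 applies. If it is not, then $\nu(x)\to0$, and Lemma 7 applies to any sequence that violates (S2).

Conversely, suppose that $x^\circ$ is not obstructed and that all sequences satisfy (S2). By (2.3) and Lemma 3, the same is true of $z^\circ$ in any extension, so we may drop the tildes. Suppose that a run converges to $z^\circ$ and that $z^\circ$ is not a KT point. Then Lemma 5 applies with $\mathcal K$ the set of all iterations.

If there are finitely many h–type iterations, the filter is eventually constant. The last paragraph of the proof of Theorem 1, with no later entries to consider, then shows that $f$ is unbounded below on $X$.

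Otherwise, for small $\tau>0$ let $k=k(\tau)$ be the first h–type iteration with $h^{(k)}\le\tau$. Entries have $h>0$, so $k(\tau)\to\infty$ as $\tau\to0$. At iteration $k$ every entry has $h>\tau$. Hence all trial points with $\rho\le r=\sqrt{\beta\tau/M}$ are acceptable to the filter. For small $\tau$ we have $r\le\min(\kappa,\rho^\circ)$, and the iteration is not f–type, so Lemma 5(c) implies $\nu^{(k)}>r/(2\mu)$. The iterates with indices $k(\tau)$ therefore satisfy (4.2), and $z^\circ$ is obstructed. Both cases give a contradiction. *q.e.d.*

Our main result follows.

**Theorem 3** *SLC is adequate and invariant. Conversely, let an adequate and invariant property of $C^2$ constraints hold at a feasible point $x^\circ$.*

(i) *If the constraints are real analytic near $x^\circ$, then SLC holds at $x^\circ$.*

(ii) *If the constraints are all equations, then SLC holds at $x^\circ$. That is, the gradients at $x^\circ$ are linearly independent after deleting equations that are, near $x^\circ$, constant linear combinations of those retained.*

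**Proof** The first sentence restates Theorem 1(i) and Lemma 3.

For the converse, invariance gives the property at $z^\circ$ in every extension. Adequacy then shows that failure does not occur at $x^\circ$. By Theorem 2, $x^\circ$ is not obstructed and every sequence satisfies (S2). In particular $\nu(x)\to0$, and (ii) follows from Lemma 2.

For (i) it remains to prove (S1). If this fails for some sequence, then for some $\eta>0$ the point $x^\circ$ lies in the closure of

$$S=\{x\mid h(x)>0,\ \ \nu(x)^2\ge\eta^2h(x)\}.$$

By the Tarski–Seidenberg theorem, membership of $S$ is a semialgebraic condition on the quantities $c_i(x)$ and $a_i(x)$. These are analytic, so $S$ is semianalytic near $x^\circ$. The curve selection lemma [13] states that a point in the closure of a semianalytic set is the endpoint of a continuous arc otherwise contained in the set. On such an arc $h$ is positive and tends to zero at $x^\circ$. For small $\tau$, let $x(\tau)$ be the first point of the arc, starting from $x^\circ$, at which $h=\tau$. These points satisfy (4.2), so $x^\circ$ is obstructed, a contradiction. *q.e.d.*

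## 5 Discussion

Theorem 3 gives a precise form to the remark in [8] that MFCQ is hard to remove. For equations, the only invariant improvement is to tolerate linearly redundant constraints. With inequalities there is more room, and in the analytic case SLC describes all of it.

The practical conclusion concerns the restoration phase. Under MFCQ it does not matter which admissible point that phase returns, whereas Example 1 shows that it does matter under constant rank. Condition (3.2) is a mild safeguard. CRSC implies a local error bound [1], so near such a point a restoration phase that returns a nearest feasible point takes a step of length $O(h)$. No rule for restoration can help in Example 2, where a redundant constraint forces long steps that the filter accepts. This is consistent with [1] and [2], because the iterates in that example are not approximate KT points.

The results have three limitations. First, necessity refers to extensions, and a system that violates SLC need not cause failure in its original variables. For the equations $x_2=0$, $x_2^2=0$, restoration is called at most once and the corollary to Theorem 1 applies. Second, for inequalities that are merely $C^2$, condition (S1) might fail only at widely separated levels of infeasibility. Theorem 2 covers convergent runs in that case, but we do not claim that SLC is the weakest adequate condition there. Third, we have not shown that weak SLC is necessary for runs that satisfy (3.2), and the exact qualification for such runs remains open.
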